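# Optimal Control Of Surface Shape With Large Data: Regularity And Vertical Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of steering a graph toward a bounded target by prescribing its mean curvature, with an $L^2$ control cost of weight $\alpha$ and no smallness assumption. On any bounded Lipschitz domain in $\mathbb R^n$, with Lipschitz boundary data, the problem has global minimizers among states of bounded variation. We prove that every optimal control is exponentially integrable. Over the interior of the domain, the completed optimal graph is a $C^{1,\gamma}$ hypersurface for all $\gamma<1$, apart from a singular set that is empty if $n\le6$. The usual optimality system holds outside a closed set of dimension at most $n-\frac12$.

For $n\le 6$ we also show that classical minimizers can fail to exist. On a $C^{1,1}$ domain with fixed boundary data, classical optimal states obey a height bound independent of $\alpha\ge1$, for all targets of size $O(\sqrt\alpha)$. Consequently, on smooth mean convex domains with smooth boundary data, the classical problem with a loose control bound has no minimizer for large $\alpha$ and suitable multiples of any nonzero target. On a ball, for large $\alpha$, a tall paraboloid target forces a closed interior vertical wall in every optimal surface.

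## Introduction

Particles confined to a curved interface arrange themselves according to its geometry [15], which makes the shape of the interface a design variable. Antil and Walker [1] proposed to steer a graph toward a desired shape through its mean curvature. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain. Let $v$ be a bounded Lipschitz function on $\mathbb R^n$, let $y_d\in L^\infty(\Omega)$, and let $\alpha>0$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. For $n<p<\infty$, their problem is

$$\inf\ \mathcal J(y,u):=\tfrac12\|y-y_d\|_2^2+\tfrac\alpha2\|u\|_2^2\quad\text{over } y-v\in W^{1,\infty}_0(\Omega),\ \|u\|_p\le\theta, \tag{1}$$

subject to

$$-\operatorname{div}\frac{\nabla y}{Q(y)}=u\quad\text{in }\Omega,\qquad Q(y)=\sqrt{1+|\nabla y|^2}. \tag{2}$$

The analysis of (1)–(2) in [1] takes $\theta$ and $v$ small, so that slopes stay bounded and (2) is uniformly elliptic. We ask what optimal surfaces look like without this restriction.

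The flux in (2) has length less than one. A large control may therefore have no state or many states, and a state may jump or leave its boundary values [11, 13]. We use the relaxed area functional $\mathcal A$ of Section 1 and consider

$$\min\ \mathcal J(y,u)\quad\text{over } y,u\in L^2(\Omega)\text{ with } u\in\partial\mathcal A(y). \tag{3}$$

Throughout, *optimal* means globally optimal for (3). We set $\lambda=\sqrt\alpha$ and $M=\max\{\sup|v|,\|y_d\|_\infty\}$, and we let $\Lambda\ge1$ be any number with

$$1+M\le\Lambda\lambda . \tag{4}$$

This is not a restriction on the data. It only records what the constants depend on.

Our first result is a regularity theory in every dimension. Optimal pairs exist (Theorem 2.1), and each of them satisfies

$$\|y\|_\infty\le C\sqrt\alpha,\qquad \int_\Omega e^{|u|/C}\le C,\qquad C=C(\Omega,\Lambda)$$

(Theorem 2.4). Thus the $L^p$ bound in (1) is inactive for large $\theta$. The graph, completed by its vertical parts, is a $C^{1,\gamma}$ hypersurface in $\Omega\times\mathbb R$ for all $\gamma<1$, outside a set of dimension at most $n-7$. The optimality system of [1] holds in the strong sense off a closed set of dimension at most $n-\frac12$ (Theorem 3.2).

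Our second result says that classical optimal surfaces cannot be tall. If $n\le6$ and $\Omega$ is $C^{1,1}$, then every optimal state that is locally Lipschitz and attains $v$ continuously satisfies

$$\|y\|_\infty\le C(\Omega,v,\Lambda),$$

without the factor $\sqrt\alpha$ (Theorem 4.4). Suppose in addition that $\Omega$ is smooth and mean convex and that $v$ is smooth. Then for *every* bounded $\psi\ne0$, problem (1)–(2) has no minimizer for $y_d=s\sqrt\alpha\,\psi$, provided first $s$, and then $\alpha$ and $\theta$, are large (Corollary 4.5).

Our third result exhibits the singularity. Let $n\le6$, let $\Omega$ be the unit ball, and let $\psi=1-|x|^2$, or any continuous nonnegative strictly decreasing radial profile. In the same regime, every optimal state jumps by at least $c\sqrt\alpha$ across a closed hypersurface inside $\Omega$. This persists under small nonsymmetric perturbations of the target (Theorem 4.7).

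The closest regularity result in optimal control is that of Casas and Wachsmuth [7], who show that locally optimal $L^2$ controls of semilinear equations are bounded. Their proof uses the smoothing property of the adjoint equation. Here the coefficient of the adjoint equation has eigenvalues $Q^{-1}$ and $Q^{-3}$, which degenerate as the slope grows.

The functional in (3) also appears in image processing, as the quadratic version [6] of the mean curvature model of Zhu and Chan [22]. We know of no regularity theory for its minimizers when $n\ge2$. A related one-dimensional model is analyzed in [9]. Theorem 4.7 contrasts with total variation denoising, which creates no new jumps [8]. For the Willmore energy, where the squared curvature is integrated against surface measure, relaxed graphs and their singular parts are studied in [10, 14].

We obtain integrability by comparison with solutions of auxiliary convex problems. The tool is the complete accretivity of $\partial\mathcal A$ in the sense of Bénilan and Crandall [4], together with a two-variable refinement of it. These give a good-$\lambda$ inequality of John–Nirenberg type for $u$ and a Caccioppoli inequality for $y$. The regularity theory of Massari, Tamanini, and Schmidt and Schütt [19, 21, 20] then applies to the surface. The height bound combines Kato's inequality on the surface with the variational mean curvature of Barozzi, Gonzalez and Tamanini [3, 2]. The walls come from symmetrization and a De Giorgi iteration.

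## 1. The State Equation

### 1.1. Relaxed solution

For $y\in BV(\Omega)$ write $Dy=\nabla y\,dx+D^sy$ and

$$\mathcal A(y)=\int_\Omega Q(y)+|D^sy|(\Omega)+\int_{\partial\Omega}|y-v|,\qquad \mathcal T(y)=|Dy|(\Omega)+\int_{\partial\Omega}|y|.$$

We regard both as functionals on $L^2(\Omega)$, equal to $+\infty$ outside $BV(\Omega)$. Let $P$ denote perimeter, so that $P(E)=\mathcal T(1_E)$ for $E\subset\Omega$. Let $T_k$ denote truncation at $\pm k$, and put $v_0=\sup|v|$. We use the following standard facts [13], [5, Appendix B].

**(A1)** $\mathcal A$ and $\mathcal T$ are convex and lower semicontinuous for $L^1$ convergence. On $BV(\Omega)$ we have $|\mathcal A-\mathcal T|\le c_0:=|\Omega|+\int_{\partial\Omega}|v|$. Moreover $\mathcal A(T_ty)\le\mathcal A(y)$ for $t\ge v_0$.

**(A2)** Every $y\in BV(\Omega)\cap L^2(\Omega)$ is the $L^2$ limit of functions $y_j\in v+H^1_0(\Omega)$ with $\mathcal A(y_j)\to\mathcal A(y)$.

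The usual form of (A2) gives $L^1$ convergence, and truncation upgrades it to $L^2$.

**Definition 1.1** (admissible pairs and classical states). A pair $(y,u)$ is *admissible* if $u\in\partial\mathcal A(y)$, that is, if $y$ minimizes $\mathcal A-(u,\cdot)$. The state $y$ is *classical* if it is locally Lipschitz in $\Omega$, continuous on $\overline\Omega$, and equal to $v$ on $\partial\Omega$.

By convexity and (A2), every weak solution of (2) in $v+H^1_0(\Omega)$ with $u\in L^2(\Omega)$ gives an admissible pair. Conversely, an admissible state solves (2) weakly on each open set where it is locally Lipschitz. All statements below have a mirror image, obtained by changing the signs of $y,u,v,y_d$.

### 1.2. Comparison of two states

**Lemma 1.2** (accretivity). *Let $(y,u)$ and $(z,\tilde u)$ be admissible.*

*(i) If $\phi$ is Lipschitz and nondecreasing with $\phi(0)=0$, then $(u-\tilde u,\phi(y-z))\ge0$.*

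*(ii) Let $\Phi\in C^1(\mathbb R^2)$ satisfy $\Phi(v,v)=0$ on $\partial\Omega$. Suppose that $a=\partial_1\Phi$ and $b=-\partial_2\Phi$ lie between two positive constants. Then*

$$(u-\tilde u,\Phi(y,z))\ge-\int_\Omega\frac{(a-b)^2}{2a}(y,z)\,\frac1{Q(y)} .$$

*Proof.* We proceed by approximation.

$\boxed1$ Let $y_\varepsilon$ minimize

$$\mathcal A(h)-(u,h)+\tfrac\varepsilon2\|\nabla h\|_2^2+\tfrac12\|h-y\|_2^2$$

over $h\in v+H_0^1(\Omega)$. By (A2), the minimum values tend to $\mathcal A(y)-(u,y)$, which is the minimum of $\mathcal A-(u,\cdot)$. Hence $y_\varepsilon\to y$ in $L^2$, $\varepsilon\|\nabla y_\varepsilon\|_2^2\to0$, and $\mathcal A(y_\varepsilon)\to\mathcal A(y)$. The Euler–Lagrange equation is

$$-\operatorname{div}\Big(\frac{\nabla y_\varepsilon}{Q(y_\varepsilon)}+\varepsilon\nabla y_\varepsilon\Big)=u+y-y_\varepsilon. \tag{5}$$

The singular and boundary terms of $\mathcal A$ are convex. By lower semicontinuity,

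$$0\le\int_\Omega\Big[\frac{Q(y)+Q(y_\varepsilon)}2-Q\Big(\frac{y+y_\varepsilon}2\Big)\Big]\le\frac{\mathcal A(y)+\mathcal A(y_\varepsilon)}2-\mathcal A\Big(\frac{y+y_\varepsilon}2\Big)\to0 .$$

As a function of $\nabla y_\varepsilon$, the integrand increases strictly along rays from $\nabla y$. Thus $\nabla y_\varepsilon\to\nabla y$ a.e. along a subsequence. Define $z_\varepsilon$ in the same way.

$\boxed2$ Subtract the equations (5) for $y_\varepsilon$ and $z_\varepsilon$. Testing with $\phi(y_\varepsilon-z_\varepsilon)$ and using monotonicity of the flux gives (i).

For (ii), test with $\Phi(y_\varepsilon,z_\varepsilon)\in H_0^1(\Omega)$. The terms containing the factor $\varepsilon$ tend to zero. Put $Q=Q(y_\varepsilon)$ and $\nu=(-\nabla y_\varepsilon,1)/Q$, and define $\tilde Q,\tilde\nu$ from $z_\varepsilon$. Direct expansion gives

$$\Big(\frac{\nabla y_\varepsilon}Q-\frac{\nabla z_\varepsilon}{\tilde Q}\Big)\cdot(a\nabla y_\varepsilon-b\nabla z_\varepsilon)=\frac{aQ+b\tilde Q}2|\nu-\tilde\nu|^2-(a-b)(\nu_{n+1}-\tilde\nu_{n+1}).$$

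By Young's inequality, this is at least $-(a-b)^2/(2aQ)$. Dominated convergence yields (ii). ∎

### 1.3. $L^\infty$-estimate

**Lemma 1.3** (bounded state). *There are $c_n,C_n>0$ with the following property. If $(y,u)$ is admissible, $t_0\ge v_0$, $u\in L^{2n}(\Omega)$ and $\|u\|_{2n}\,|\{y\ge t_0\}|^{1/(2n)}\le c_n$, then $y\le t_0+C_n|\Omega|^{1/n}$.*

*Proof.* Let $t\ge t_0$ and $m(t)=|\{y\ge t\}|$. The inequality

$$\mathcal A(\min\{y,t\})+\mathcal T((y-t)_+)\le\mathcal A(y)+m(t)$$

is clear on $v+H_0^1(\Omega)$ and extends to $y$ by (A1) and (A2). Admissibility then gives

$$\mathcal T((y-t)_+)\le m(t)+(u,(y-t)_+).$$

For small $c_n$, the Hölder and Sobolev inequalities absorb the last term. Therefore $(s-t)\,m(s)^{(n-1)/n}\le C\,m(t)$ for $s>t\ge t_0$, and Stampacchia's iteration lemma concludes the proof. ∎

### 1.4. Density of classical states

The next result links (3) to (1)–(2). It is needed only for Corollary 4.5.

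**Proposition 1.4** (no gap). *Let $\Omega$ be smooth and mean convex, let $v$ be smooth, and let $2\le p<\infty$. Every admissible pair in $L^p\times L^p$ is the $L^p$ limit of pairs $(y_j,u_j)$ solving (2), with $y_j\in C^2(\overline\Omega)$ and $y_j=v$ on $\partial\Omega$.*

*Proof.* Choose $f_j\in v+C_c^\infty(\Omega)$ with $f_j\to y+u$ in $L^p$. For $0\le\tau\le1$ consider

$$-\operatorname{div}\frac{\nabla z}{Q(z)}+\tau(z-f_j)=0\ \text{ in }\Omega,\qquad z=v\ \text{ on }\partial\Omega .$$

The case $\tau=0$ is solvable by [16], and the maximum principle bounds $|z|$ for all $\tau$.

On a mean convex domain, the minimal surface equation has barriers $v\pm\beta(\operatorname{dist}(\cdot,\partial\Omega))$, with $\beta\ge0$, in arbitrarily thin collars [12, Section 14.3]. They remain barriers for every $\tau$, because $f_j=v$ near $\partial\Omega$. This bounds $|\nabla z|$ on $\partial\Omega$. The maximum principle for the differentiated equation gives

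$$|\nabla z|\le\max\{\textstyle\sup_{\partial\Omega}|\nabla z|,\ \sup_\Omega|\nabla f_j|\}.$$

The continuity method now provides a smooth solution $y_j$ for $\tau=1$. Put $u_j=f_j-y_j$. Lemma 1.2(i), with $\phi(r)=|T_kr|^{p-2}T_kr$ and $k\to\infty$, gives $\|y_j-y\|_p\le\|f_j-y-u\|_p$. The claim follows. ∎

## 2. Optimal Controls

### 2.1. Existence

**Theorem 2.1** (optimal pair). *Problem (3) has a solution, and its minimum value is at most $2M^2|\Omega|$.*

*Proof.* By (A1), $\mathcal A$ has a minimizer $z$ with $|z|\le v_0$. The pair $(z,0)$ is admissible, which gives the bound.

A minimizing sequence $(y_j,u_j)$ is bounded in $L^2\times L^2$, and $\mathcal A(y_j)\le\mathcal A(v)+(u_j,y_j-v)$. So a subsequence converges weakly in $L^2\times L^2$ to some $(y,u)$, with $y_j\to y$ in $L^1$.

For any admissible $(z,\tilde u)$, Lemma 1.2(i) gives $(u_j-\tilde u,T_k(y_j-z))\ge0$. The second factor converges strongly in $L^2$. Letting $j\to\infty$ and then $k\to\infty$, we obtain $(u-\tilde u,y-z)\ge0$. Since $\partial\mathcal A$ is maximal monotone, $(y,u)$ is admissible. It is optimal by weak lower semicontinuity of $\mathcal J$. ∎

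### 2.2. Two Necessary Conditions

The first condition bounds the large values of the control by those of the state.

**Lemma 2.2** (tail of the control). *Let $(y,u)$ be optimal and $\mu(s)=|\{|u|>s\}|$. If $t>M$ and $k\ge\ell\ge4t/\lambda$, then*

$$\mu(k+\ell)\le\frac{16t^2}{\alpha\ell^2}\,\mu(k-\ell)+\frac{8k^2}{\ell^2}\,|\{|y|>t\}| . \tag{6}$$

*Proof.* We build a competitor whose control is bounded by $k$.

$\boxed1$ Put $\hat y=T_ty$, $\phi(r)=T_k(r/\varepsilon)$ and $\Psi(r)=\int_0^r\phi$. Truncation at $\pm t$ does not increase $\mathcal A(z)+\int_\Omega\Psi(\hat y-z)$. Hence this functional has a minimizer $z$ with $|z|\le t$. The pair $(z,\tilde u)$ with $\tilde u=\phi(\hat y-z)$ is admissible, and $|\tilde u|\le k$.

$\boxed2$ Let $E=\{|y|>t\}$ and $D=\|u-\tilde u\|_2$. The functions $\tilde u$ and $\phi(y-z)$ agree outside $E$. On $E$ they do not have opposite signs, so they differ by at most $k$. Lemma 1.2(i) gives $(u-\tilde u,\tilde u)\ge-k|E|^{1/2}D$. Therefore

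$$\|u\|_2^2-\|\tilde u\|_2^2=D^2+2(u-\tilde u,\tilde u)\ge\tfrac12D^2-2k^2|E| .$$

$\boxed3$ Since $|\hat y-y_d|\le|y-y_d|$, optimality implies

$$\alpha\big(\|u\|_2^2-\|\tilde u\|_2^2\big)\le\int_\Omega\big[(z-y_d)^2-(\hat y-y_d)^2\big]\le4t^2|\{|\tilde u|=k\}|+4tk\varepsilon|\Omega| .$$

Here we used that $|\hat y-z|<k\varepsilon$ wherever $|\tilde u|<k$. Chebyshev's inequality gives

$$|\{|\tilde u|=k\}|\le\mu(k-\ell)+D^2/\ell^2,\qquad \ell^2\mu(k+\ell)\le D^2 .$$

As $4t^2/(\alpha\ell^2)\le\frac14$, we arrive at

$$\tfrac14\ell^2\mu(k+\ell)\le\tfrac14D^2\le\frac{4t^2}\alpha\mu(k-\ell)+2k^2|E|+O(\varepsilon).$$

Let $\varepsilon\to0$. ∎

The second condition goes in the opposite direction. The factor $1/Q(y)$ in it will produce the walls in Section 4.3.

**Lemma 2.3** (Caccioppoli inequality). *Let $(y,u)$ be optimal. Let $\eta\in C^1(\mathbb R)$, with $\eta$ and $\eta'$ bounded and $\eta(v)=0$ on $\partial\Omega$. If $y\ge y_d$ a.e. on $\{\eta(y)\ne0\}$, then*

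$$\int_\Omega(y-y_d)\,\eta(y)^2\le100\,\alpha\int_\Omega\frac{(1+u^2)\,\eta'(y)^2}{Q(y)} . \tag{7}$$

*Proof.* Let $f(r)=3+\arctan r$, so that $f\ge1$ and $f^2/f'\le25(1+r^2)$. Fix $\delta>0$ and put

$$h(t,r)=\eta(t)^2f(r)+\delta r .$$

Take $s>0$ so small that $s|h_t|\le\frac12$. Define $\Phi(t,t')$ by $s\,h(t,\Phi)=t-t'$. Then $\Phi$ satisfies the hypotheses of Lemma 1.2(ii), with

$$a=\frac{1-sh_t}{sh_r},\qquad b=\frac1{sh_r},\qquad\frac{(a-b)^2}{2a}\le\frac{sh_t^2}{h_r}\le100\,s\,\eta'(t)^2(1+\Phi^2).$$

Let $z$ minimize the strongly convex functional

$$\mathcal A(z)-\int_\Omega\int_{y(x)}^{z(x)}\Phi(y(x),t')\,dt'\,dx .$$

Then $(z,\tilde u)$ is admissible for $\tilde u=\Phi(y,z)$, and $z=y-s\,h(y,\tilde u)$. Optimality of $(y,u)$ gives

$$0\le-s\,(y-y_d,h(y,\tilde u))+\tfrac{s^2}2\|h(y,\tilde u)\|_2^2-\alpha(u-\tilde u,\tilde u)-\tfrac\alpha2\|u-\tilde u\|_2^2 .$$

Apply Lemma 1.2(ii) and divide by $s$:

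$$\frac\alpha{2s}\|u-\tilde u\|_2^2+(y-y_d,h(y,\tilde u))\le\frac s2\|h(y,\tilde u)\|_2^2+100\,\alpha\int_\Omega\frac{(1+\tilde u^2)\,\eta'(y)^2}{Q(y)} .$$

All terms but the first are bounded in absolute value by $C(1+\|\tilde u\|_2^2)$, with $C$ independent of $s$. Hence $\tilde u\to u$ in $L^2$ as $s\to0$. Drop the first term, let $s\to0$ and then $\delta\to0$, and use $f\ge1$. ∎

### 2.3. Exponential Integrability

**Theorem 2.4** (regularity of the optimal control). *There is $C=C(\Omega,\Lambda)$ such that every optimal pair satisfies*

$$\|y\|_\infty\le C\lambda,\qquad\int_\Omega e^{|u|/C}\le C .$$

*Proof.* Put $Y=|y|/\lambda$. Theorem 2.1 gives $\|Y\|_2\le C$. We argue in three steps.

$\boxed1$ Let $q\ge2$ and choose $\delta>0$ with $16\delta^23^q=\frac12$. For $s\ge\Lambda/\delta$, use (6) with $k=2s$, $\ell=s$ and $t=\delta\lambda s$:

$$\mu(3s)\le16\delta^2\mu(s)+32\,|\{Y>\delta s\}| .$$

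Multiply by $s^{q-1}$, integrate up to a finite $N$, absorb the first term on the right, and let $N\to\infty$. This gives

$$\|u\|_q\le C_q(1+\|Y\|_q). \tag{8}$$

$\boxed2$ Let $s\ge2\Lambda$ and $t=\lambda s$. In (7) take $\eta=0$ on $(-\infty,t]$, $\eta=1$ on $[2t,\infty)$ and $|\eta'|\le2/t$. On $\{y>t\}$ we have $y-y_d\ge t/2$. Adding the mirror estimate and using $1/\lambda\le\Lambda$, we find

$$|\{Y>2s\}|\le\frac{800\Lambda}{s^3}\int_{\{Y>s\}}(1+u^2).$$

Multiply by $s^{q-1/2}$ and integrate. Since $\int_1^Ys^{q-7/2}ds\le2Y^{q-2}$ for $Y\ge1$,

$$\int_\Omega Y^{q+1/2}\le C_q+C_q\int_\Omega(1+u^2)\,Y^{q-2}.$$

By (8) and Hölder's inequality, a bound for $\|Y\|_q$ thus gives a bound for $\|Y\|_{q+1/2}$. Starting from $q=2$, we obtain $\|u\|_{2n}\le C$.

$\boxed3$ Since $|\{Y\ge s\}|\le Cs^{-2}$, Lemma 1.3 applies with $t_0=C\lambda$. Hence $\|y\|_\infty\le C_1\lambda$, and we may assume $C_1\ge\Lambda$. Now take $t=C_1\lambda$ and $\ell=8C_1$ in (6). The last term vanishes, so

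$$\mu(k+\ell)\le\tfrac14\mu(k-\ell)\qquad\text{for all }k\ge\ell .$$

Thus $\mu(2j\ell)\le4^{-j}|\Omega|$ for all $j\in\mathbb N$. ∎

**Corollary 2.5** (inactive constraint). *For each $p<\infty$ there is $\theta_0=\theta_0(p,\Omega,\Lambda)$ such that all optimal controls satisfy $\|u\|_p<\theta_0$. For $\theta\ge\theta_0$, adding the constraint $\|u\|_p\le\theta$ to (3) does not change its set of solutions.*

## 3. The Optimal Surface

For an optimal pair let

$$G=\{(x,t)\in\Omega\times\mathbb R:t<y(x)\}.$$

We write $\partial G$ for the support of $D1_G$ in $\mathbb R^{n+1}$ and $\nu$ for the outer normal. The *completed graph* is $\Sigma=\partial G\cap(\Omega\times\mathbb R)$. The linearization of (2) is

$$L\phi=-\operatorname{div}(A[y]\nabla\phi),\qquad A[y]=\frac1{Q(y)}\Big(I-\frac{\nabla y\,\nabla y^T}{Q(y)^2}\Big).$$

**Lemma 3.1** (minimality of the subgraph). *Let $W$ be a bounded open subset of $\Omega\times\mathbb R$ or of $\mathbb R^n\times(v_0,\infty)$. If $G'\subset\Omega\times\mathbb R$ and $G'\triangle G\Subset W$, then*

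$$P(G';W)-P(G;W)\ge\int u(x)\,(1_{G'}-1_G)\,dx\,dt .$$

*Proof.* Take a ball $B\supset\overline\Omega$. Add to $G$ and to $G'$ the subgraph of $v$ over $B\setminus\Omega$; this does not change them in $W$. The perimeter of the extended $G$ in $B\times\mathbb R$ is $\mathcal A(y)$ plus a constant [13, Theorem 14.6].

Put $z=y+\int(1_{G'}-1_G)\,dt$. Vertical rearrangement does not increase perimeter [13, Lemma 14.7]. So the left-hand side is at least $\mathcal A(z)-\mathcal A(y)\ge(u,z-y)$. ∎

**Theorem 3.2** (regularity of the optimal surface). *Let $(y,u)$ be optimal.*

*(i) $\Sigma$ is a $C^{1,\gamma}$ hypersurface for every $\gamma<1$, outside a relatively closed set of Hausdorff dimension at most $n-7$. This set is empty if $n\le6$.*

*(ii) There is a relatively closed set $Z\subset\Omega$ of Hausdorff dimension at most $n-\frac12$ such that $y\in C^3(\Omega\setminus Z)$ and $u\in W^{2,q}_{\rm loc}(\Omega\setminus Z)$ for all $q<\infty$. In $\Omega\setminus Z$ the pair satisfies (2) and*

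$$\alpha Lu=y_d-y . \tag{9}$$

*If $y_d$ is smooth, then $y$ and $u$ are smooth in $\Omega\setminus Z$. If $n\le6$ and $y$ is classical, then $Z=\emptyset$.*

With $\varphi=-\alpha u$, equation (9) is the adjoint equation of [1].

*Proof.* $\boxed1$ We recall the following result [19], [20, Theorems 2.8 and 3.3]. Suppose a set in $\mathbb R^N$ locally minimizes $P(E)-\int_EH$, with $H\in L^q$ and $q>N$. Then its boundary is $C^{1,\gamma}$ for all $\gamma<(q-N)/(q+1)$, outside a closed set of dimension at most $N-8$ that is empty for $N\le7$.

By Lemma 3.1 and Theorem 2.4, this applies to $G$ with $N=n+1$ and every finite $q$. This proves (i).

$\boxed2$ Let $Z$ be the projection to $\Omega$ of the points of $\Sigma$ that are singular or have $\nu_{n+1}=0$. It is relatively closed because $y$ is bounded. If $n\le6$ and $y$ is locally Lipschitz, there are no such points.

A compact set of regular points with $\nu_{n+1}=0$ is covered by $Cr^{-n}$ balls of radius $r$ centered on it. In each ball, $\Sigma$ projects into a box with $n-1$ sides $Cr$ and one side $Cr^{1+\gamma}$. The projection is therefore covered by $Cr^{-n-\gamma(n-1)}$ balls of radius $r^{1+\gamma}$. Its dimension is at most $(n+\gamma(n-1))/(1+\gamma)$, which tends to $n-\frac12$ as $\gamma\to1$.

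The fiber of $\Sigma$ over $x\in\Omega$ is the interval between the essential lower and upper limits of $y$ at $x$. For $x\notin Z$ it is a single point, so $y$ is $C^{1,\gamma}$ near $x$. There (2) is uniformly elliptic, and hence $y\in W^{2,q}_{\rm loc}(\Omega\setminus Z)$ for all $q<\infty$.

$\boxed3$ Let $B\Subset\Omega\setminus Z$ be a ball, $\phi\in C_c^\infty(B)$ and $y_s=y+s\phi$. Let $u_s$ be the mean curvature of $y_s$ in $B$, and let $u_s=u$ elsewhere. For $h\in BV(\Omega)\cap L^2(\Omega)$ with $h|_B\in H^1(B)$, the one-sided directional derivatives satisfy

$$\mathcal A'(y_s;h)=\mathcal A'(y;h)+\int_B\Big(\frac{\nabla y_s}{Q(y_s)}-\frac{\nabla y}{Q(y)}\Big)\cdot\nabla h\ge(u_s,h).$$

Take $h=z-y_s$ with $z\in v+H_0^1(\Omega)$. Convexity and (A2) show that $(y_s,u_s)$ is admissible. Differentiating $\mathcal J(y_s,u_s)$ at $s=0$ gives

$$\alpha(u,L\phi)=(y_d-y,\phi).$$

Since $A[y]\in W^{1,q}(B)$ for all $q<\infty$, the operator $L$ maps $W^{2,q}(B)\cap W_0^{1,q}(B)$ onto $L^q(B)$ for $q>n$ [17, Chapter III]. For $\chi\in C_c^\infty(B)$ and $\phi$ in this space,

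$$(\chi u,L\phi)=(u,L(\chi\phi))+2(u,A[y]\nabla\chi\cdot\nabla\phi)-(u,\phi L\chi).$$

The right-hand side is bounded by $C\|\phi\|_{H^1(B)}$. By Lax–Milgram it equals $(w,L\phi)$ for some $w\in H_0^1(B)$, and surjectivity gives $\chi u=w$. So $u$ is an $H^1_{\rm loc}$ solution of (9). The remaining assertions follow from $L^q$ and Schauder estimates, applied alternately to (9) and (2). ∎

## 4. Tall Surfaces

In this section $n\le6$, $\Omega$ is of class $C^{1,1}$, and $v$ is fixed.

### 4.1. Compactness

**Lemma 4.1** (uniform charts). *There are $r_*,C>0$, depending only on $\Omega$ and $\Lambda$, with the following property. Let $(y,u)$ be optimal, and take a point of $\partial G$ of height at least $v_0+1$. In the ball of radius $r_*$ about this point, and in suitable orthonormal coordinates, $G$ is the subgraph of a function of $C^{1,1/4}$ norm at most $C$.*

*Proof.* Let $G'\triangle G\Subset B_r\subset\mathbb R^n\times(v_0,\infty)$ with $r\le1$. The outer normal of $\Omega\times\mathbb R$ extends to a Lipschitz field of length at most one. The divergence theorem on $G'\setminus(\Omega\times\mathbb R)$ gives

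$$P(G'\cap(\Omega\times\mathbb R);B_r)\le P(G';B_r)+Cr^{n+1}.$$

Also $\int_{B_r}|u|\,dx\,dt\le C\|u\|_{2n}\,r^{n+1/2}$. By Lemma 3.1 and Theorem 2.4,

$$P(G;B_r)\le P(G';B_r)+Cr^{n+1/2}.$$

For such sets, Tamanini's theorem [21] gives the stated $C^{1,1/4}$ bound once the excess is small at a small scale. The excess is small at a uniform scale. Otherwise a blow-up would produce a nonflat perimeter minimizer in $\mathbb R^{n+1}$, which is impossible for $n+1\le7$. ∎

For heights of order $\lambda\to\infty$, area reduces to total variation. The limit problem is

$$\min\ \tfrac12\|\zeta-\psi\|_2^2+\tfrac12\|u\|_2^2\quad\text{over }u\in\partial\mathcal T(\zeta). \tag{10}$$

By homogeneity and the coarea formula, $u\in\partial\mathcal T(\zeta)$ means

$$\Big|\int_Eu\Big|\le P(E)\ \text{ for all }E\subset\Omega,\qquad(u,\zeta)=\mathcal T(\zeta). \tag{11}$$

In that case $\pm\int_{\{\pm\zeta>t\}}u=P(\{\pm\zeta>t\})$ for a.e. $t>0$. By lower semicontinuity, this holds for all $t>0$.

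**Lemma 4.2** (limit problem). *Let $(y_j,u_j)$ be optimal for data $\alpha_j=\lambda_j^2\to\infty$ and $y_{d,j}$ that satisfy (4) with a fixed $\Lambda$. Along a subsequence, $y_{d,j}/\lambda_j\to\psi$ weakly-$*$ in $L^\infty$, and $(y_j/\lambda_j,u_j)$ converges strongly in $L^2\times L^2$ to a solution $(\zeta,u)$ of (10). Moreover $\zeta\in L^\infty$, and $u\in L^q$ for all $q<\infty$.*

*Proof.* Put $\mathcal A_j=\mathcal A(\lambda_j\,\cdot)/\lambda_j$ and $\zeta_j=y_j/\lambda_j$. Then $|\mathcal A_j-\mathcal T|\le c_0/\lambda_j$ and $u_j\in\partial\mathcal A_j(\zeta_j)$. In particular $\mathcal T(\zeta_j)\le(u_j,\zeta_j)+2c_0/\lambda_j$. By Theorem 2.4 we may assume that $\zeta_j\to\zeta$ strongly and $u_j\rightharpoonup u$ weakly in $L^2$. The limits have the stated integrability, and $u\in\partial\mathcal T(\zeta)$.

Given $u'\in\partial\mathcal T(\zeta')$, let $\zeta_j'$ minimize $\mathcal A_j-(u',\cdot)+\frac12\|\cdot-\zeta'\|_2^2$. Comparison with $\zeta'$ gives $\|\zeta_j'-\zeta'\|_2^2\le4c_0/\lambda_j$. The pair $(\lambda_j\zeta_j',\,u'+\zeta'-\zeta_j')$ is admissible. Compare its cost with that of $(y_j,u_j)$, cancel $\frac12\|y_{d,j}\|_2^2$, and divide by $\alpha_j$. In the limit,

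$$\|\zeta-\psi\|_2^2+\limsup_j\|u_j\|_2^2\le\|\zeta'-\psi\|_2^2+\|u'\|_2^2 .$$

So $(\zeta,u)$ solves (10). The choice $(\zeta',u')=(\zeta,u)$ gives strong convergence of $u_j$. ∎

Let $\zeta_s$ be any optimal state of (10) for the target $s\psi$. Since $\partial\mathcal T(s\zeta')=\partial\mathcal T(\zeta')$ for $s>0$, we have

$$\|\zeta_s/s-\psi\|_2^2\le\|\zeta'-\psi\|_2^2+s^{-2}\|u'\|_2^2\qquad\text{whenever }u'\in\partial\mathcal T(\zeta').$$

The domain of $\partial\mathcal T$ is dense in $L^2$. Hence, uniformly in the choice of $\zeta_s$,

$$\zeta_s/s\to\psi\ \text{ in }L^2\quad\text{as }s\to\infty. \tag{12}$$

### 4.2. Height Bound For Classical States

The next inequality carries information on $u$ from the top of a classical surface down its steep parts. Its left-hand side uses surface measure, while the terms in $f$ on the right use only $dx$. We denote the second fundamental form of $\Sigma$ by $\mathrm{II}$.

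**Lemma 4.3** (curvature transport). *Let $(y,u)$ be optimal with $y$ classical. Let $X$ be a $C^3$ vector field on $\mathbb R^{n+1}$ that vanishes below some height greater than $v_0$ and satisfies $X\cdot\nu\ge0$ on $\Sigma$. Let $f=-u$, or $f=(k-u)_+$ with $k\in\mathbb R$. Then, with $X$ and its derivatives evaluated at $(x,y(x))$,*

$$\frac12\int_\Sigma f^2\,\partial_tX\cdot\nu\le C_n\int_\Omega\Big[f^2|DX|+|f|\big(|D^2X|+|DX||\mathrm{II}|\big)\Big]+\frac{\|y-y_d\|_\infty}\alpha\int_\Sigma|X| . \tag{13}$$

*Proof.* Write $X=(\xi,X_{n+1})$, $Q=Q(y)$ and

$$\phi=X_{n+1}-\xi\cdot\nabla y=Q\,X\cdot\nu .$$

By Theorem 3.2, $\phi$ is a nonnegative function in $C_c^2(\Omega)$. For small $\varepsilon$, the image of $\Sigma$ under $\mathrm{id}+\varepsilon X$ is the graph of a function whose $\varepsilon$-derivative at $0$ is $\phi$. Following a point of the surface, the derivative of the mean curvature is therefore

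$$R:=L\phi+\xi\cdot\nabla u .$$

We can also compute $R$ by differentiating $-g^{ij}\partial_{ij}\iota\cdot\nu$, where $\iota$ parametrizes $\Sigma$ with $g_{ij}=\delta_{ij}$ and $\partial_{ij}\iota$ normal at the given point. The variation of $g^{ij}$ is $O(|DX|)$. That of $\partial_{ij}\iota$ is $D^2X(\partial_i\iota,\partial_j\iota)+DX\,\partial_{ij}\iota$. That of $\nu$ is tangential and does not contribute. Hence

$$|R|\le C_n\big(|D^2X|+|DX||\mathrm{II}|\big).$$

By (9) and Kato's inequality, $Lf\le\|y-y_d\|_\infty/\alpha$ in the weak sense. Thus

$$(f,L\phi)\le\frac{\|y-y_d\|_\infty}\alpha\int_\Sigma X\cdot\nu .$$

For both choices of $f$ we have $-f\nabla u=\nabla(f^2/2)$. Moreover

$$\operatorname{div}_x\big[\xi(x,y(x))\big]=\operatorname{div}X-Q\,\partial_tX\cdot\nu .$$

Integration by parts gives

$$(f,L\phi)=(f,R)+\frac12\int_\Omega f^2\big(Q\,\partial_tX\cdot\nu-\operatorname{div}X\big),$$

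and (13) follows. ∎

We also recall the variational mean curvature; see [3], [2, Theorems 2.1 and 3.2] and the summary in [20, Section 2.4]. Let $F$ be a bounded set of finite perimeter and positive measure. Consider the functions $H\in L^2(F)$ such that

$$\int_EH\le P(E)\ \text{ for all }E\subset F,\qquad\int_FH=P(F). \tag{14}$$

If this class is nonempty, its unique element of least norm is $H_F(x)=\inf\{s>0:x\in F_s\}$. Here $F_s$ minimizes $P(E)-s|E|$ among subsets of $F$. The set $F_s$ is empty when $s$ is below the Cheeger constant of $F$, and so

$$H_F\ge h(F):=\min_{E\subset F,\ |E|>0}\frac{P(E)}{|E|}>0. \tag{15}$$

**Theorem 4.4** (height bound). *Let $n\le6$ and let $\Omega$ be $C^{1,1}$. There is $C=C(\Omega,v,\Lambda)$ such that $\|y\|_\infty\le C$ for every classical optimal state, for all $\alpha$ and $y_d$ satisfying (4).*

*Proof.* Suppose not. Up to a change of sign, there are optimal pairs $(y_j,u_j)$ with $y_j$ classical and $\tau_j=\max y_j\to\infty$. By Theorem 2.4, $\lambda_j\to\infty$, and we may assume $\tau_j/\lambda_j\to b$. Let $(\zeta,u)$ be a limit given by Lemma 4.2. We will find a bounded set $F$ whose boundary has mean curvature at least $h(F)$, and then show that no such set exists.

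$\boxed1$ *The set $F$.* Let $G_j$ and $\Sigma_j$ be the subgraph and the graph of $y_j-\tau_j$. By Lemma 4.1 and the Arzelà–Ascoli theorem, a subsequence of $G_j$ converges locally in $L^1$ to a set $G_\infty$, and the boundaries converge locally in $C^1$. The set $G_\infty$ has positive measure, since each $\Sigma_j$ has a point at height $0$.

The limit inherits the uniform charts, and its upward translates increase. They converge in the same sense to a cylinder $F\times\mathbb R$, where $F\subset\Omega$ is a nonempty open set with $C^1$ boundary.

For $t<0$ put

$$\phi_{j,t}=\min\{(y_j-\tau_j-t)_+,1\}=\int_t^{t+1}1_{G_j}(\cdot,s)\,ds .$$

Then $\phi_{j,t}\to\phi_t$ in $L^1$ as $j\to\infty$, and $\phi_t\uparrow1_F$ as $t\to-\infty$. On $\{\phi_{j,t}>0\}$ we have $y_j/\lambda_j\to b$ uniformly. Hence $\zeta=b$ on $F$.

Test (2) with $\phi_{j,t}$. Since $|\nabla y_j|^2/Q(y_j)\ge|\nabla y_j|-1$, we obtain for large $j$

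$$(u_j,\phi_{j,t})\ge\mathcal T(\phi_{j,t})-|\{0<\phi_{j,t}<1\}|\ge\mathcal T(\phi_{j,t})-\int_\Omega(\phi_{j,t-1}-\phi_{j,t+1}).$$

Let $j\to\infty$ and then $t\to-\infty$. Together with (11), this gives $\int_Fu=P(F)$. So $u|_F$ satisfies (14).

$\boxed2$ *A lower bound for $u$ on $F$.* Let $u'=H_F$ on $F$ and $u'=u$ elsewhere. For $E\subset\Omega$,

$$\int_Eu'=\int_{E\cap F}H_F+\int_{E\cup F}u-P(F)\le P(E\cap F)+P(E\cup F)-P(F)\le P(E),$$

$$-\int_Eu'=\int_{F\setminus E}H_F-\int_{E\setminus F}u-P(F)\le P(F\setminus E)+P(E\setminus F)-P(F)\le P(E).$$

Also $(u',\zeta)=(u,\zeta)$, because $\zeta$ is constant on $F$. Hence $u'\in\partial\mathcal T(\zeta)$, and optimality in (10) forces $u=H_F$ on $F$. By (15), $u\ge k:=h(F)$ on $F$. Consequently, for every $t_0<0$,

$$\int_{\{y_j>\tau_j+t_0\}}(k-u_j)_+^2\le\int_\Omega(k-u_j)_+^2\,\phi_{j,t_0-1}\to0 . \tag{16}$$

$\boxed3$ *From $dx$ to surface measure.* Fix $t_0<0$ and let $\rho=(t-t_0)_+$. In this step constants may depend on $t_0$, but not on $j$.

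By $C^1$ convergence, there is a smooth field $N$ with $N\cdot\nu\ge1$ on $\Sigma_j\cap\{t\ge t_0\}$ for all large $j$. These pieces have uniformly bounded area, and $\rho\le|t_0|$ on them. For a large integer $m\ge4$, the field $X=\rho^mN$ therefore satisfies, on $\Sigma_j$,

$$X\cdot\nu\ge0,\qquad\partial_tX\cdot\nu\ge\rho^{m-1},\qquad|DX|\le C\rho^{m-1}.$$

Apply (13) to the vertical translate of $X$. Write $e_j(f)$ for the norm of $f$ in $L^2(\{y_j>\tau_j+t_0\})$. The Cauchy–Schwarz inequality and Theorem 2.4 give

$$\int_{\Sigma_j}\rho^{m-1}f^2\le Ce_j(f)^2+Ce_j(f)\Big(1+\int_{\Sigma_j}\rho^{m-1}|\mathrm{II}|^2\Big)^{1/2}+\frac C{\lambda_j}. \tag{17}$$

In the charts of Lemma 4.1, the mean curvature equation is uniformly elliptic with uniformly Hölder coefficients. The scaled interior estimate [12, Theorem 9.11] gives, for small balls centered on the surface,

$$\int_{\Sigma_j\cap B_r}|\mathrm{II}|^2\le C\int_{\Sigma_j\cap B_{4r}}(u_j^2+r^{-2}).$$

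Sum this over a Whitney covering whose radii are a small fixed multiple of $\rho$. We get

$$\int_{\Sigma_j}\rho^{m-1}|\mathrm{II}|^2\le C+C\int_{\Sigma_j}\rho^{m-1}u_j^2 . \tag{18}$$

Both sides are finite because $y_j$ is classical. With $f=-u_j$, inequalities (17) and (18) show that they are bounded uniformly in $j$. With $f=(k-u_j)_+$, inequalities (16) and (17) then give

$$\int_{\Sigma_j}\rho^{m-1}(k-u_j)_+^2\to0 .$$

$\boxed4$ *The curvature of $\partial F$.* Since $t_0$ is arbitrary, we can pass to the limit in the mean curvature equation in any chart. Wherever $G_\infty$ is the subgraph of a $C^1$ function $g$ in orthonormal coordinates,

$$-\operatorname{div}\frac{\nabla g}{\sqrt{1+|\nabla g|^2}}\ge k\quad\text{in the sense of distributions.} \tag{19}$$

This property is preserved under $C^1$ convergence. So it holds for $F\times\mathbb R$, and hence for $F$.

$\boxed5$ *The contradiction.* Let $W$ be a coordinate cylinder in which $F$ is the subgraph of $g$. The continuous unit field $V=(-\nabla g,1)/\sqrt{1+|\nabla g|^2}$ equals the outer normal on $\partial F$, and $\operatorname{div}V\ge k$ by (19). Mollifying $V$ and applying the divergence theorem gives

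$$P(F')-P(F)\ge k|F'\setminus F|\qquad\text{if }F'\supset F,\quad F'\setminus F\Subset W .$$

Let $E\subset F$ attain the minimum in (15). If $E'\triangle E\Subset W$, then

$$P(E')-k|E'|\ge\big[P(E'\cap F)-k|E'\cap F|\big]+\big[P(E'\cup F)-P(F)-k|E'\setminus F|\big]\ge0 .$$

Since $P(E)-k|E|=0$, the set $E$ minimizes $P-k|\cdot|$ under perturbations in $W$. By the definition of $k$, it also does so under perturbations in $F$.

By a partition of unity, the first variation of this functional at $E$ vanishes for every smooth vector field. The field $x\mapsto x$ gives $(n-1)P(E)=nk|E|$. This contradicts $P(E)=k|E|>0$. ∎

**Corollary 4.5** (no classical minimizer). *Let $n\le6$, let $\Omega$ be $C^{1,1}$, and let $\psi\in L^\infty(\Omega)$ be nonzero. There is $s_0$ such that, for each $s\ge s_0$ and all sufficiently large $\alpha$, no optimal state for the target $y_d=s\sqrt\alpha\,\psi$ is classical.*

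*Suppose also that $\Omega$ is smooth and mean convex and that $v$ is smooth. Then for these data the infimum in (1)–(2) is not attained when $\theta\ge\theta_0$, where $\theta_0$ does not depend on $\alpha$.*

*Proof.* By (12), for $s\ge s_0$ no solution of (10) with target $s\psi$ has $\zeta=0$. For fixed $s$ and $\alpha\ge1$, condition (4) holds with a fixed $\Lambda$. If classical optimal states existed along a sequence $\alpha_j\to\infty$, Theorem 4.4 would give $y_j/\lambda_j\to0$. This contradicts Lemma 4.2.

Under the additional hypotheses, take $\theta_0$ from Corollary 2.5. By Proposition 1.4, the infimum in (1)–(2) equals the minimum in (3). A minimizer of (1)–(2) would thus be an optimal pair with a classical state. ∎

### 4.3. Vertical Walls

If an optimal surface lies well above its target throughout a thick range of heights, then it crosses the middle of that range vertically.

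**Lemma 4.6** (wall criterion). *There is $C_*=C_*(\Omega,\Lambda)$ with the following property. Let $(y,u)$ be optimal, let $d\ge1$, and let $t_0-2d\ge v_0+1$. Suppose that*

$$y-y_d\ge\kappa\ \text{ a.e. on }\{|y-t_0|<2d\},\qquad\kappa d^2\ge C_*\alpha .$$

*Then $\{|y-t_0|\le d\}$ has measure zero.*

*Proof.* Let $S_i=\{|y-t_0|<(1+2^{-i})d\}$ and $m_i=|S_i|$.

Take $x\in S_{i+1}\setminus Z$, and put $w=1/Q(y)(x)$ and $r=c2^{-i}w^4$ with $c$ small. By Lemma 4.1, the piece $\partial G\cap B_r(x,y(x))$ has area at least $cr^n$, and $\nu_{n+1}\ge w/2$ on it. It therefore projects injectively onto a subset of $S_i$ of measure at least $cwr^n$. With $2\delta=1/(4n+1)$, this gives

$$\frac1{Q(y)}\le C2^im_i^{2\delta}\quad\text{a.e. on }S_{i+1}.$$

By Theorem 2.4 and Hölder's inequality, $\int_{S_i}(1+u^2)\le Cm_i^{1-\delta}$.

Use (7) with a cutoff $\eta$ that equals one on the range of heights defining $S_{i+2}$, is supported in the range defining $S_{i+1}$, and satisfies $|\eta'|\le C2^i/d$. We obtain

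$$m_{i+2}\le C\,\frac\alpha{\kappa d^2}\,8^i\,m_i^{1+\delta}.$$

Since $m_0\le|\Omega|$, this recursion forces $m_{2i}\to0$ when $C_*$ is large. ∎

**Theorem 4.7** (walls from smooth targets). *Let $n\le6$ and let $\Omega$ be the unit ball. Let $\psi\ge0$ be a continuous radial function on $\overline\Omega$ that is strictly decreasing in $|x|$. There is $s_0$ such that for each $s\ge s_0$ there are $c,\varepsilon,\alpha_0>0$ with the following property. Suppose that*

$$\alpha\ge\alpha_0,\qquad\|y_d/\sqrt\alpha-s\psi\|_\infty\le\varepsilon .$$

*Then for every optimal state $y$ there are a number $t$ and a nonempty open set $E\Subset\Omega$ with $C^1$ boundary such that*

$$y\ge t+c\sqrt\alpha\ \text{ a.e. in }E,\qquad y\le t\ \text{ a.e. in }\Omega\setminus E .$$

*Proof.* By (12), choose $s_0$ so that for $s\ge s_0$ every optimal state of (10) with target $s\psi$ is nonconstant. Fix such an $s$. Consider any sequence of optimal pairs with $\lambda_j\to\infty$ and $y_{d,j}/\lambda_j\to s\psi$ uniformly. Arguing by contradiction, it suffices to prove the conclusion along a subsequence, with some $c>0$. Let $(\zeta,u)$ be a limit given by Lemma 4.2.

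$\boxed1$ *The limit is radial.* Let $\zeta^*$ be the symmetric decreasing rearrangement of $|\zeta|$, and let $m(t)=|\{|\zeta|>t\}|$. Let $I(\sigma)$ be the perimeter of a ball of volume $\sigma$, and put

$$U(\sigma)=\sup_{|E|=\sigma}\int_E|u| .$$

Both $I$ and $U$ are concave and nondecreasing. By the identities after (11) and the isoperimetric inequality, $U\ge I$ on the closure $K$ of $\{m(t):t>0\}$. Note that $0\in K$.

Let $\tilde U$ equal $I$ on $K$, be affine on the gaps of $K$, and be constant beyond $\max K$. Then $\tilde U$ is concave and nondecreasing, and $\tilde U\le\min\{I,U\}$. Put $u^\sharp(x)=\tilde U'(|B_{|x|}|)$. The Hardy–Littlewood–Pólya majorization inequality gives $\|u^\sharp\|_2\le\|u\|_2$. Moreover

$$0\le\int_Eu^\sharp\le\tilde U(|E|)\le P(E),\qquad(u^\sharp,\zeta^*)=\int_0^\infty I(m(t))\,dt=\mathcal T(\zeta^*).$$

So $(\zeta^*,u^\sharp)$ competes in (10).

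Now $\|\zeta^*\|_2=\|\zeta\|_2$ and $(\zeta,\psi)\le(\zeta^*,\psi)$. Since $\psi$ is positive and strictly decreasing in the open ball, equality holds only if $\zeta=\zeta^*$ [18, Theorem 3.4]. Optimality therefore gives $\zeta=\zeta^*$.

$\boxed2$ *The limit has a flat top whose rim lies above the target.* We have

$$I(m(t))\le U(m(t))\le\|u\|_{2n}\,m(t)^{1-1/(2n)},$$

so the positive values of $m$ are bounded away from zero. Hence $\zeta$ equals its maximum $b$ exactly on a ball $B_{r_0}$ with $r_0>0$. Also $r_0<1$, because $\zeta$ is nonconstant.

Letting $t\uparrow b$ in the identities after (11) gives $\int_{B_{r_0}}u=P(B_{r_0})$. Thus $u\in\partial\mathcal T(\zeta+\tau1_{B_{r_0}})$ for all $\tau>0$. Optimality yields $\int_{B_{r_0}}(b-s\psi)\ge0$, and so $b>s\psi(r_0)$.

$\boxed3$ *The wall.* Choose $0<r_1<r_0<r_2<r_3<1$ and $a<b$ such that $s\psi(r_1)<a$, and $\zeta<a$ outside $B_{r_2}$. Put

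$$d_j=\lambda_j(b-a)/8,\qquad t_j=\lambda_j(a+b)/2,$$

and let $G_j$ be the subgraph of $y_j$. We claim that for large $j$,

$$(x,t)\in\partial G_j,\quad|t-t_j|\le2d_j\quad\Longrightarrow\quad r_1<|x|<r_3 . \tag{20}$$

Fix a small $r<\min\{r_0-r_1,\,r_3-r_2\}$. At such a point, Lemma 4.1 shows that each of the sets

$$\{y_j>t-1\}\qquad\text{and}\qquad\{y_j<t+1\}\cup(\mathbb R^n\setminus\Omega)$$

has measure at least $cr^n$ in $B_r(x)$. If $|x|\ge r_3$ along a subsequence, the first bound contradicts $y_j/\lambda_j\to\zeta<a$ outside $B_{r_2}$. If $|x|\le r_1$, the second contradicts $y_j/\lambda_j\to b$ in $L^2(B_{r_0})$. This proves (20).

For a.e. $x$, the point $(x,y_j(x))$ lies on $\partial G_j$. By (20), a.e. on $\{|y_j-t_j|<2d_j\}$ and for large $j$,

$$y_j-y_{d,j}\ge\lambda_ja+2d_j-\lambda_j\big(s\psi(r_1)+o(1)\big)\ge d_j .$$

Since $d_j^3/\alpha_j\to\infty$, Lemma 4.6 applies with $\kappa=d=d_j$. Thus $y_j$ omits $[t_j-d_j,t_j+d_j]$ almost everywhere.

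Between these heights, $G_j$ is a cylinder over a set $E_j$. This set is nonempty because $\zeta=b$ on $B_{r_0}$. It has $C^1$ boundary by Lemma 4.1, and it lies in $B_{r_3}$ by (20). The conclusion holds with $c=(b-a)/4$. ∎

**Remark 4.8** (size of $\alpha$). Dilating $\Omega$ and the graphs of $v$, $y_d$ and $y$ by a factor $R$ preserves optimality if $\alpha$ is replaced by $R^4\alpha$. So walls occur for every prescribed $\alpha>0$, on a sufficiently small ball, with $v=0$ and a paraboloid target that vanishes on the boundary.

## 5. Conclusion and future work

For arbitrary bounded targets, global optimality forces exponential integrability of the curvature. In dimensions $n\le6$ the optimal surface is then a $C^{1,\gamma}$ hypersurface over all of $\Omega$. It need not be a graph, and a theory confined to Lipschitz states cannot cover large data, even on a disc with a polynomial target.

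Three questions remain open here.

1. We do not know whether optimal controls are always bounded.
2. Theorems 3.2 and 4.7 place the largest possible dimension of $Z$ between $n-1$ and $n-\frac12$ when $n\le6$, and we have not determined it.
3. For a general tall target, Corollary 4.5 excludes classical optimal states but does not locate the singularity or show that it is a jump. We have proved the existence of a wall only near radial profiles.

## References

[1] H. Antil and S. W. Walker. Optimal control of surface shape. arXiv:1407.4297, 2014. Revised as: Optimal control of a degenerate PDE for surface shape. *Appl. Math. Optim.*, 78:297–328, 2018.

[2] E. Barozzi. The curvature of a set with finite area. *Rend. Lincei Mat. Appl.*, 5:149–159, 1994.

[3] E. Barozzi, E. Gonzalez, and I. Tamanini. The mean curvature of a set of finite perimeter. *Proc. Amer. Math. Soc.*, 99:313–316, 1987.

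[4] Ph. Bénilan and M. G. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*, pages 41–75. Dekker, 1991.

[5] M. Bildhauer. *Convex Variational Problems*. Lecture Notes in Math. 1818. Springer, 2003.

[6] C. Brito-Loeza and K. Chen. Multigrid algorithm for high order denoising. *SIAM J. Imaging Sci.*, 3:363–389, 2010.

[7] E. Casas and D. Wachsmuth. A note on existence of solutions to control problems of semilinear partial differential equations. arXiv:2203.12996, 2022.

[8] V. Caselles, A. Chambolle, and M. Novaga. The discontinuity set of solutions of the TV denoising problem and some extensions. *Multiscale Model. Simul.*, 6:879–894, 2007.

[9] G. Dal Maso, I. Fonseca, G. Leoni, and M. Morini. A higher order model for image restoration: the one-dimensional case. *SIAM J. Math. Anal.*, 40:2351–2391, 2009.

[10] K. Deckelnick, H.-C. Grunau, and M. Röger. Minimising a relaxed Willmore functional for graphs subject to boundary conditions. *Interfaces Free Bound.*, 19:109–140, 2017.

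[11] M. Giaquinta. On the Dirichlet problem for surfaces of prescribed mean curvature. *Manuscripta Math.*, 12:73–86, 1974.

[12] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[13] E. Giusti. *Minimal Surfaces and Functions of Bounded Variation*. Birkhäuser, 1984.

[14] H.-C. Grunau and B. Gulyak. Regular curves, singular graphs: Cantor parts and the relaxed Willmore energy. arXiv:2607.12899, 2026.

[15] W. T. M. Irvine, V. Vitelli, and P. M. Chaikin. Pleats in crystals on curved surfaces. *Nature*, 468:947–951, 2010.

[16] H. Jenkins and J. Serrin. The Dirichlet problem for the minimal surface equation in higher dimensions. *J. Reine Angew. Math.*, 229:170–187, 1968.

[17] O. A. Ladyzhenskaya and N. N. Ural'tseva. *Linear and Quasilinear Elliptic Equations*. Academic Press, 1968.

[18] E. H. Lieb and M. Loss. *Analysis*. American Mathematical Society, second edition, 2001.

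[19] U. Massari. Frontiere orientate di curvatura media assegnata in $L^p$. *Rend. Sem. Mat. Univ. Padova*, 53:37–52, 1975.

[20] T. Schmidt and J. H. Schütt. The optimal Hölder exponent in Massari's regularity theorem. arXiv:2304.10923, 2023.

[21] I. Tamanini. *Regularity Results for Almost Minimal Oriented Hypersurfaces in $\mathbb R^n$*. Quaderni del Dipartimento di Matematica dell'Università di Lecce, 1984.

[22] W. Zhu and T. Chan. Image denoising using mean curvature of image surface. *SIAM J. Imaging Sci.*, 5:1–32, 2012.
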